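\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,tikz}

\newtheorem{theorem}{Theorem}

\title{Two Rectangles: A Simpler Proof of the LaPrune Sparsity Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A soft top-$k$ mask with fixed mass and a large second moment must have many entries near zero. The main theorem of the LaPrune paper gives the exact worst-case fraction of such entries. We prove it by comparing areas. The lower bound says that a rectangle under the sorted mask has area at most a constant $D$ fixed by the two moments. Equality is reached by moving area $D$ across the jump of the hard mask. The proof needs no polynomial minorant, and one construction covers both branches of the bound. We also prove the paper's other theorem, the uniqueness of the temperature, without derivatives and without citing the limiting behavior of LapSum.
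\end{abstract}

\section{Introduction}

Sparse models keep $k$ of their $n$ components and discard the rest. To train this choice by gradient descent, one replaces the binary selection with a mask $p\in[0,1]^n$ of total mass $k$. Such a mask is a good substitute only if most of the rejected entries are small, and its mass says little about that.

The LaPrune layer of Antczak, Wojciechowicz, Struski, and Tabor~\cite{laprune} therefore prescribes the second moment too, through a \emph{hardness} $\gamma\in[0,1]$. Their paper contains two theorems. The first shows that each interior hardness corresponds to exactly one temperature. The second gives a tight floor on the fraction of entries below a threshold $\varepsilon$. We regard the floor as the main theorem, since it is the one announced in their abstract and list of contributions.

Their proof of the floor follows the standard method for moment problems. It places a quadratic below an indicator function, takes expectations, and then exhibits two discrete distributions with suitable masses. We work with the graph of the sorted mask instead. There, the bound and its equality case both concern rectangles of the same area.

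This note provides:
\begin{itemize}
\item a proof of the sparsity floor for all admissible parameters, from one chain of three inequalities,
\item a proof of tightness from a single profile, whose moments can be read from two rectangles,
\item a self-contained proof of the temperature theorem, in which the crossing point of two lines gives continuity, strict monotonicity, and the soft limit, and one product of sums gives the hard limit.
\end{itemize}

\section{Related Work}

\paragraph{Tail Bounds from Two Moments.}
The sparsity floor is a case of the classical Chebyshev--Markov inequalities~\cite{zelen,karlinstudden}. Sharp tail bounds for a given range, mean, and variance were derived by De Schepper and Heijnen~\cite{deschepper}; see the account in~\cite{roos}. The usual method matches a polynomial bound on an indicator with an atomic distribution~\cite{karlinstudden,bertsimas}. The proof in~\cite{laprune} is of this kind and is the simplest earlier proof that we know.

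Closest to our viewpoint are Gushchin and Borzykh~\cite{gushchin}, who obtain Cantelli's inequality and a related sharp bound from integrated quantile functions and convex order. We also use the quantile function, but not that machinery. Our starting point is the folklore proof of Markov's inequality by a rectangle under a monotone graph, to which we add the weight $1-f$. The quantity $\int f(1-f)$ is familiar as the slack in the Bhatia--Davis variance bound~\cite{bhatia}.

\paragraph{Temperature in Soft Top-$k$.}
Convergence of the LapSum mask to the hard mask is due to Struski et al.~\cite[Theorem~3.3]{lapsum}. Fast LapSum~\cite[Proposition~1]{fastlapsum} proves it by locating the limit of the barrier. In~\cite{laprune}, monotonicity of the second moment is obtained by implicit differentiation and a weighted covariance. Our replacement is an instance of the cut criterion of Karlin and Novikoff~\cite{karlinnovikoff} and Ohlin~\cite{ohlin}, by which equal means and a single crossing order all convex moments. We prove the case that we need directly.

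\paragraph{Background: The LapSum Mask.}
Fix scores $r\in\mathbb{R}^n$ and a budget $k\in\{1,\dots,n-1\}$, and put $a=k/n$. Let $\sigma$ be the Laplace CDF, defined by $\sigma(u)=\frac12e^u$ for $u\le0$ and $\sigma(-u)=1-\sigma(u)$. At temperature $t>0$, the mask of~\cite{lapsum} is
\[
p_i=\sigma\Big(\frac{r_i-b(t)}{t}\Big),
\qquad
\sum_{i=1}^n p_i=k.
\]
The second equation determines the barrier $b(t)$ uniquely, because $\sigma$ is a continuous increasing bijection from $\mathbb{R}$ onto $(0,1)$.

\section{Hardness Control at a Fixed Budget}

Write $M_2(t)=\sum_i p_i^2$. Given $\gamma$, LaPrune chooses the temperature so that
\[
M_2(t)=\beta k,
\qquad
\beta=a+(1-a)\gamma.
\]
The following statement contains Theorem~1 of~\cite{laprune}.

\begin{theorem}[Unique Temperature]
\label{thm:temp}
Suppose that the scores $r_1\ge\dots\ge r_n$ are not all equal. Then $M_2$ is a continuous, strictly decreasing function on $(0,\infty)$ with limit $ak$ at infinity. If also $\Delta:=r_k-r_{k+1}>0$, as happens for pairwise distinct scores, then
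\[
0\le k-M_2(t)\le\sqrt{k(n-k)}\;e^{-\Delta/(2t)}.
\]
In that case $M_2(t)\to k$ as $t\downarrow0$, and for each $\gamma\in(0,1)$ the equation $M_2(t)=\beta k$ has exactly one solution.
\end{theorem}

The proof is in Section~\ref{app:temp} of the Supplementary Materials. Before $\sigma$ is applied, the mask is an affine function of the score, with slope $1/t$. Two temperatures give two lines, and passing to the steeper line moves every entry away from the value at their crossing point.

\section{Theoretical Analysis of the Sparsity Floor}

\paragraph{The Worst-Case Guarantee.}
Sorting a mask and giving each entry width $1/n$ produces a nondecreasing profile on $[0,1]$ with moments $a$ and $a\beta$. Theorem~2 of~\cite{laprune} applies to every profile with these moments. Below, $|\cdot|$ denotes Lebesgue measure when applied to a set.

\begin{theorem}[Worst-Case Sparsity Floor]
\label{thm:floor}
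Fix $a\in(0,1)$, $\gamma\in[0,1]$, $\beta=a+(1-a)\gamma$, and $\varepsilon\in(0,\beta]$. Every nondecreasing $f:[0,1]\to[0,1]$ with $\int_0^1f=a$ and $\int_0^1f^2=a\beta$ satisfies
\[
|\{f<\varepsilon\}|
\ge
H_\star(\varepsilon)
:=(1-a)\max\Big\{0,\,1-\frac{a(1-\gamma)}{\varepsilon}\Big\},
\]
and some such $f$ attains equality.
\end{theorem}

The proof is in Section~\ref{app:floor} of the Supplementary Materials.

\paragraph{Geometric Interpretation.}
The moments fix the number $D=\int_0^1f(1-f)$, which vanishes for the hard profile $h=\mathbf 1_{[1-a,1]}$. We show that a rectangle with base $[x,1-a]$ fits under $f$ only if its area is at most $D$. Hence $f$ cannot reach height $\varepsilon$ before the point $1-a-D/\varepsilon$. To attain the bound, we attach such a rectangle to $h$ on the left of its jump and remove the same area on the right (Figure~\ref{fig:rect}).

\begin{figure}[ht]
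\centering
\begin{tikzpicture}[x=9cm,y=3.2cm]
\fill[blue!15] (0.25,0) rectangle (0.6,0.3);
\fill[red!15] (0.6,0.3) rectangle (0.75,1);
\draw[->] (0,0)--(1.05,0);
\draw[->] (0,0)--(0,1.12);
\draw[dashed] (0.6,0)--(0.6,1)--(0.75,1);
\draw[dotted] (0,0.3)--(0.25,0.3);
\draw[very thick] (0,0)--(0.25,0)--(0.25,0.3)--(0.75,0.3)--(0.75,1)--(1,1);
\node at (0.425,0.15) {$+D$};
\node at (0.675,0.65) {$-D$};
\node[left] at (0,0.3) {$\delta$};
\node[left] at (0,1) {$1$};
\node[below] at (0,0) {$0$};
\node[below] at (0.25,0) {$H_\star(\varepsilon)$};
\node[below] at (0.6,0) {$1-a$};
\node[below] at (1,0) {$1$};
\end{tikzpicture}
\caption{The hard profile (dashed) and the extremal profile (solid). The level $\delta$ equals $\varepsilon$, unless the left rectangle would then extend past $0$. In that case $\delta$ is raised until the rectangle just fits.}
\label{fig:rect}
\end{figure}

\section{Comparison of the Proofs}

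Table~\ref{tab:compare} lists what each step requires. The lower bound in~\cite{laprune} is already short. Ours removes the need to find the quadratic, and it shows what the extremal profile should look like. The larger saving is in tightness. The earlier proof gives formulas for the masses of a two-point law and a three-point law, and each law must be checked for nonnegative masses and for both moments. We reach the same extremizers in one construction. Its mean is correct by design, and the second moment reduces to $(1-\delta)D+\delta D=D$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two sets of proofs.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{laprune} & This note\\
\midrule
Sparsity floor & quadratic minorant of an indicator & one rectangle\\
Tightness & two atomic laws with explicit masses & one transfer of area\\
\midrule
Monotonicity of $M_2$ & implicit derivative, weighted covariance & crossing point of two lines\\
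Continuity of $M_2$ & continuity of the implicit barrier & the same crossing point\\
Limit $t\to\infty$ & quoted for LapSum & continuity at slope zero\\
Limit $t\downarrow0$ & quoted for LapSum & one product of sums\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Both LaPrune theorems follow from direct comparisons at equal mass. Comparing a profile with the hard profile gives the sparsity floor and its extremizer. Comparing the masks at two temperatures gives the monotone path from soft to hard selection. Neither proof uses any of the cited results.

\paragraph{Limitations.}
Our contribution is the arguments. The statements and extremizers were known, apart from the explicit rate and the weaker assumption on ties in Theorem~\ref{thm:temp}, which come as by-products. As in~\cite{laprune}, tightness refers to all profiles with the given moments, and not to masks of a fixed length $n$. We do not revisit the mean-field analysis of that paper or its supplementary remark on $\varepsilon>\beta$, which lie outside the two theorems.

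\begin{thebibliography}{99}

\bibitem{laprune}
J.~Antczak, J.~Wojciechowicz, {\L}.~Struski, and J.~Tabor.
LaPrune: Controllable differentiable sparsity at million scale.
arXiv:2608.04057, 2026.

\bibitem{fastlapsum}
J.~Antczak, J.~Wojciechowicz, K.~Ksi\c{a}\.zek, M.~Mazur, {\L}.~Struski, and J.~Tabor.
Fast LapSum: Exact differentiable top-$k$ at million scale.
arXiv:2608.06912, 2026.

\bibitem{bertsimas}
D.~Bertsimas and I.~Popescu.
Optimal inequalities in probability theory: A convex optimization approach.
\emph{SIAM J. Optim.}, 15(3):780--804, 2005.

\bibitem{bhatia}
R.~Bhatia and C.~Davis.
A better bound on the variance.
\emph{Amer. Math. Monthly}, 107(4):353--357, 2000.

\bibitem{deschepper}
A.~De Schepper and B.~Heijnen.
General restrictions on tail probabilities.
\emph{J. Comput. Appl. Math.}, 64:177--188, 1995.

\bibitem{gushchin}
A.~A. Gushchin and D.~A. Borzykh.
Integrated quantile functions: Properties and applications.
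arXiv:1801.00977, 2018.

\bibitem{karlinnovikoff}
S.~Karlin and A.~Novikoff.
Generalized convex inequalities.
\emph{Pacific J. Math.}, 13(4):1251--1279, 1963.

\bibitem{karlinstudden}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, 1966.

\bibitem{ohlin}
J.~Ohlin.
On a class of measures of dispersion with application to optimal reinsurance.
\emph{ASTIN Bull.}, 5(2):249--266, 1969.

\bibitem{roos}
E.~Roos, R.~Brekelmans, W.~van Eekelen, D.~den Hertog, and J.~S.~H. van Leeuwaarden.
Tight tail probability bounds for distribution-free decision making.
\emph{European J. Oper. Res.}, 299(3):931--944, 2022.

\bibitem{lapsum}
{\L}.~Struski, M.~B. Bednarczyk, I.~T. Podolak, and J.~Tabor.
LapSum -- One method to differentiate them all: Ranking, sorting and top-$k$ selection.
arXiv:2503.06242, 2025.

\bibitem{zelen}
M.~Zelen.
Bounds on a distribution function that are functions of moments to order four.
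\emph{J. Res. Nat. Bur. Standards}, 53(6):377--381, 1954.

\end{thebibliography}

\appendix

\section{Supplementary Materials}

\subsection{Proof of the Unique-Temperature Theorem}
\label{app:temp}

For $\lambda=1/t$, let $\ell_\lambda(x)=(x-b(t))/t$. This is a line of slope $\lambda$, and the mask entries are $\sigma(\ell_\lambda(r_i))$. Include also the horizontal line $\ell_0\equiv\sigma^{-1}(a)$, whose mask has sum $k$ and second moment $ak$. Take slopes $\lambda>\mu\ge0$, with masks $p$ and $q$ respectively. The two lines cross at some $x_0$, so
\begin{equation}
\label{eq:cross}
\ell_\lambda(r_i)-\ell_\mu(r_i)=(\lambda-\mu)(r_i-x_0).
\end{equation}

\paragraph{Continuity and the Soft Limit.}
By~\eqref{eq:cross}, $p_i-q_i$ has the sign of $r_i-x_0$. Since $\sum_i(p_i-q_i)=0$, we have $r_n\le x_0\le r_1$. Thus~\eqref{eq:cross} is at most $(\lambda-\mu)(r_1-r_n)$ in absolute value, and the mask depends continuously on the slope throughout $[0,\infty)$. Hence $M_2$ is continuous, and $M_2(t)\to ak$ as $t\to\infty$.

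\paragraph{Strict Monotonicity.}
Let $\theta=\sigma(\ell_\lambda(x_0))=\sigma(\ell_\mu(x_0))$. Then $p_i>q_i\ge\theta$ if $r_i>x_0$, while $p_i<q_i\le\theta$ if $r_i<x_0$, and $p_i=q_i$ otherwise. Some score differs from $x_0$, and the masks have equal sums, so
\[
\sum_ip_i^2-\sum_iq_i^2
=\sum_i(p_i-\theta)^2-\sum_i(q_i-\theta)^2>0.
\]
Therefore $M_2$ strictly decreases in $t$.

\paragraph{The Hard Limit.}
The budget equation says that $m:=\sum_{i\le k}(1-p_i)=\sum_{j>k}p_j$. Because $e^u+e^{-u}\ge2$, we have $\sigma(u)\le\frac12e^u$ and $1-\sigma(u)\le\frac12e^{-u}$ for every real $u$. When we multiply the two expressions for $m$ and apply these bounds, the barrier cancels:
\[
m^2=\sum_{i\le k<j}(1-p_i)p_j
\le\frac14\sum_{i\le k<j}e^{-(r_i-r_j)/t}
\le\frac{k(n-k)}4\,e^{-\Delta/t}.
\]
The stated estimate follows from $0\le k-M_2(t)=\sum_ip_i(1-p_i)\le2m$. So for $\Delta>0$, the function $M_2$ is a bijection from $(0,\infty)$ onto $(ak,k)$. This interval contains $\beta k$ for every $\gamma\in(0,1)$. \hfill$\square$

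\subsection{Proof of the Sparsity Floor}
\label{app:floor}

Put $D=a(1-\beta)=a(1-a)(1-\gamma)$. The moment conditions and the floor become
\[
\int_0^1f=a,
\qquad
\int_0^1f(1-f)=D,
\qquad
H_\star(\varepsilon)=\max\Big\{0,\,1-a-\frac D\varepsilon\Big\}.
\]

\paragraph{The Bound.}
For every $x\in[0,1]$,
\[
f(x)\,(1-a-x)
\;\le\;f(x)\int_x^1(1-f)
\;\le\;\int_x^1f(1-f)
\;\le\;D.
\]
The three steps use $\int_x^1f\le a$, the monotonicity of $f$, and $0\le f\le1$. Thus $f(x)\ge\varepsilon$ forces $x\ge1-a-D/\varepsilon$, and so $f<\varepsilon$ on $[0,H_\star(\varepsilon))$.

\paragraph{Tightness.}
If $\gamma=1$, the hard profile $h=\mathbf 1_{[1-a,1]}$ attains equality. Otherwise let $\delta=\max\{\varepsilon,a(1-\gamma)\}$, so that $0<\delta\le\beta<1$, and set
\[
W=\Big[\,1-a-\frac D\delta,\ \ 1-a+\frac D{1-\delta}\,\Big].
\]
The left endpoint is $H_\star(\varepsilon)\ge0$, and the right endpoint is at most $1-a+D/(1-\beta)=1$. Let $f$ equal $\delta$ on $W$ and $h$ elsewhere. This profile is nondecreasing. Compared with $h$, it gains area $D$ to the left of $1-a$ and loses area $D$ to the right, so $\int_0^1f=a$. Moreover,
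\[
\int_0^1f(1-f)=\delta(1-\delta)\,|W|=(1-\delta)D+\delta D=D.
\]
Since $\delta\ge\varepsilon$, the set $\{f<\varepsilon\}$ is exactly $[0,H_\star(\varepsilon))$. \hfill$\square$

\end{document}
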